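# Approximating the $b_{\max}$-Survivable Network Design Problem: The Backbone Adds at Most Four to the Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $b_{\max}$-survivable network design problem, business customers must be joined to a biconnected backbone by branch lines of bounded length. We ask how much harder this problem is to approximate than laying out branch lines from one given node, which is a prize-collecting shallow-light Steiner tree problem. A primal-dual algorithm turns ratio $\alpha$ for the tree problem into ratio $\alpha+4$ for the whole problem, on the same graph and with the same tolerance on lengths. For lengths given in unary, the problem is therefore equivalent to the directed Steiner tree problem up to an additive four in the ratio.

If the cost per unit length varies by at most a fixed factor $\Lambda$, and branch lines may exceed their bounds by a fixed factor $1+\varepsilon$ with $0<\varepsilon<1$, we obtain ratio $\ln(\Lambda/\varepsilon)+12$ in polynomial time. For large $\Lambda/\varepsilon$ this is optimal up to an additive $O(\ln\ln(\Lambda/\varepsilon))$ unless $\mathcal P=\mathcal{NP}$. For $\varepsilon\le 1/4$, the known connection formulations have integrality gap $\Omega(\sqrt{\Lambda/\varepsilon})$.

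**Keywords:** Network Design, Approximation Algorithms, Primal-Dual Method, Shallow-Light Trees

## 1 Introduction

Operators of fiber optic networks protect important customers by placing them on a ring through the existing infrastructure. A cheaper alternative is to let the ring pass nearby and to cover the remaining distance by a single short cable, called a branch line. The $b_{\max}$-Survivable Network Design Problem ($b_{\max}$-SNDP) asks for the cheapest network of this kind. Leitner, Raidl, and Pferschy [14] solved medium sized instances by branch-and-price, but no approximation guarantee seems to be known.

The problem couples two decisions. One must choose which nodes to biconnect, and one must route the branch lines to them. A larger backbone makes the branch lines cheaper, and the saving is itself the optimum of an $\mathcal{NP}$-hard problem. In related problems where the biconnected nodes have to be chosen, the known methods lose polylogarithmic factors [7, 15]. It is thus natural to ask what this coupling costs in $b_{\max}$-SNDP.

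Our main result is that it costs at most an additive constant. Any algorithm with ratio $\alpha$ for laying out branch lines from a single node yields ratio $\alpha+4$ for $b_{\max}$-SNDP. The reduction allows arbitrary costs, positive lengths, prizes, and individual length bounds. It calls the given algorithm only on the input graph, so it preserves properties such as planarity.

Sections 2 and 3 give the definitions and discuss earlier work. Section 4 presents the reduction and its consequences. Section 5 treats costs that are nearly proportional to lengths, where a small tolerance on the length bounds leads to almost matching upper and lower bounds on the ratio. Section 6 compares this ratio with the linear relaxations from [14], and Section 7 concludes.

## 2 Problem Definition

We are given a simple connected graph $G=(V,E)$ with $n$ nodes and a root $r$ representing the existing infrastructure. Each edge has a cost $c_e\ge0$ and a length $l_e>0$. Each customer $k\in C=C_1\cup C_2$ has a prize $p_k\ge0$, and each $k\in C_2$ has a bound $b(k)=b_{\max}(k)\ge0$. All data are rational. For $F\subseteq E$, let $d_F$ denote the distance in $(V,F)$ with respect to $l$.

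A node is *protected* in $F$ if it is the root or lies on a cycle of $F$ through the root. The customers are connected as follows:

- A customer $k\in C_1$ is connected if $F$ contains a path from $r$ to $k$.
- A customer $k\in C_2$ is connected if $d_F(v,k)\le b(k)$ for some protected node $v$.

As in the experiments of [14], the root may thus serve as a branch node. None of our lower bounds uses this possibility.

In the *Strategic Simulation Task* (SST) we minimize $c(F)$ plus the prizes of all unconnected customers. The *Operative Planning Task* (OPT) is the case $p_k=\infty$, $\forall k\in C$, for which we assume feasibility. We denote an optimal solution by $E^*$ and its value by $z^*$. Our algorithms handle both variants unless stated otherwise.

In the *branch line problem* (BLP) we are given a node $j$ and a set $X\subseteq C_2$, and we seek

$$z(j,X)=\min_{F\subseteq E}\Big(c(F)+\sum_{k\in X:\ d_F(j,k)>b(k)}p_k\Big).$$

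In the OPT variant this value may be infinite, which a shortest path computation detects.

For either problem, an algorithm has *ratio $\alpha$ with slack $\varepsilon$* if its solution, evaluated with the bounds $(1+\varepsilon)b(k)$, has value at most $\alpha$ times the optimum for the original bounds.

Our lower bounds are obtained by *attaching a ring* at a node $j$. This means adding two new nodes $r$ and $r'$ that form a triangle with $j$, and taking $r$ as the root. Only $r$, $r'$, and $j$ can then be protected.

## 3 Related Work

The problem goes back to Bachhiesl et al. [1]. Wagner et al. [18, 19] gave cut and flow models. Leitner et al. [14] proposed two stronger models with one variable per feasible connection, and found the relaxation of the directed one to be integral on almost all test instances on which it was solved.

Gupta et al. [7] and Nutov [15] studied problems in which the biconnected nodes must be chosen, such as two-connected facility location and domination. They embed the graph into a random spanning tree and augment that tree, which gives logarithmic or polylogarithmic ratios in general graphs. Khandekar et al. [11] considered fault-tolerant group Steiner problems. We also augment a tree, but need no embedding.

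Our reduction builds on the moat growing method of Goemans and Williamson [4]. Its analysis uses the witness sets of Williamson et al. [20], which Ravi and Williamson [16] applied to node connectivity. The new ingredient is that each moat receives its budget from an approximation algorithm for a different problem. These budgets need not be additive, submodular, or even monotone.

Without prizes, BLP is the shallow-light Steiner tree problem. Its relation to the directed Steiner tree problem (DST) through layered graphs is well known, see e.g. [5]. For DST with $m$ terminals, Charikar et al. [3] achieved ratio $O(m^\gamma)$ in polynomial time for every fixed $\gamma>0$. Belgi and Nutov [2], and concurrent work cited there, excluded deterministic polynomial-time polylogarithmic ratios under the Satisfiability Hypothesis. For planar graphs and a common length bound, Hershkowitz and Huang [10] obtained ratio $O(\log^{1+\varepsilon}n)$ with slack $\varepsilon$, for every fixed $\varepsilon>0$.

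When costs equal lengths, the trees of Khuller et al. [12] give ratio $O(1/\varepsilon)$ with slack $\varepsilon$; see also Guo et al. [6]. Le et al. [13] recently obtained bicriteria ratios polylogarithmic in $1/\varepsilon$ for Euclidean instances, and report nothing better than $O(1/\varepsilon)$ for general graphs.

## 4 A Primal-Dual Reduction to the Branch Line Problem

We first compute a tree $T$ containing $r$ with

$$c(T)+\sum_{k\in C\setminus V(T)}p_k\le 2z^*. \tag{1}$$

The 2-approximation for the rooted prize-collecting Steiner tree problem [4] provides such a tree, since that problem is a relaxation of ours. Customers outside $T$ are given up.

To treat edge and node failures alike, we subdivide every edge of $T$ incident to $r$. The half at $r$ gets cost and length zero. The new nodes count as tree nodes, and they stand for $r$ when used as the root of a BLP instance.

A tree node $v$ is *safe* in $H\supseteq T$ if no node of $V(T)\setminus\{r,v\}$ separates it from $r$ in $H$. A safe node $v\neq r$ of the original graph is protected. Indeed, if $v$ is adjacent to $r$, this edge closes a cycle with the tree path. Otherwise Menger's theorem applies, because any separating node would lie on the tree path.

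### 4.1 Gated Sets and Pockets

Let $j\in V(T)\setminus\{r\}$ and $S\subseteq V\setminus\{r,j\}$. An edge *leaves* $(S,j)$ if it has one end in $S$ and the other outside $S\cup\{j\}$. We call $(S,j)$ a *gated set* with *gate* $j$ if $S$ contains a tree node and no edge of $T$ leaves it.

The *label* of a gated set is $S\cap V(T)$. It is a union of full subtrees rooted at children of $j$. Hence it determines the gate, and we often write $S$ for $(S,j)$. Any two gated sets $(S,j)$ and $(S',j')$ satisfy

$$j'\in S\ \Rightarrow\ S'\cap V(T)\subseteq S, \qquad\qquad S'\subseteq S\ \Rightarrow\ j'\in S\cup\{j\}. \tag{2}$$

A *pocket* of $H\supseteq T$ is a gated set $(S,j)$ for which $S$ is a component of $H-j$.

Two distinct pockets of $H$ are disjoint or nested, and $S'\subsetneq S$ holds exactly if $j'\in S$. This is clear for equal gates, so let $j\ne j'$. If $j'\in S$, then $S'\cup\{j'\}$ is connected and avoids $j$, so it lies in $S$. If $j'\notin S$ and $j\notin S'$, then $S\cup\{j\}$ lies in a component of $H-j'$ other than $S'$.

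We call a gated set *closed* if no edge of $E^*$ leaves it. Let $E^*_S$ be the set of edges of $E^*$ with an end in $S$, and let $p^*(S)$ be the total prize of the customers in $S$ that $E^*$ does not connect.

**Lemma 1** *A closed gated set $(S,j)$ with label $D$ satisfies $z(j,D\cap C_2)\le c(E^*_S)+p^*(S)$.*

**Proof** Every path of $E^*$ from $S$ to $r$ has $j$ as an inner node, so no node of $S$ is protected in $E^*$. The branch line of a connected customer $k\in D\cap C_2$ must therefore exit $S$, and it can do so only at $j$. Its part from $k$ to $j$ lies in $E^*_S$ and has length at most $b(k)$. ∎

### 4.2 The Algorithm

Let $\mathcal A$ be an algorithm for BLP with rational ratio $\alpha\geq1$ and slack $\varepsilon\ge0$. We maintain an edge set $H$, initially $T$, and dual values $\mu_S$ for gated sets, initially zero. For a label $D$, let $Y(D)$ be the sum of $\mu_S$ over all gated sets whose label is contained in $D$. The *load* of an edge is the sum of $\mu_S$ over all gated sets that it leaves.

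1. When a pocket $(S,j)$ of $H$ with a new label $D$ appears, run $\mathcal A$ on $(j,D\cap C_2)$. Let $a(D)$ be the value returned, which may be infinite.
2. Mark the label $D$ of a current pocket as *paid* as soon as $Y(D)\ge a(D)/\alpha$. Marks are permanent, and a pocket is paid if its label is. An unpaid pocket is *active* if it contains no other unpaid pocket.
3. Raise $\mu_S$ at unit rate for all active pockets. When an edge $e$ leaving an active pocket has load $c_e$, add it to $H$. Edges are added one at a time, and pockets and marks are updated after each addition. Continue until all current pockets are paid.
4. Let $K$ be the set of tree nodes that lie in no paid label. Scan the added edges in reverse order, and delete an edge whenever all nodes of $K$ stay safe without it. Let $R$ be the set of added edges that remain.
5. Return the union of $T$, $R$, and the solutions of $\mathcal A$ for the inclusion-maximal paid labels.

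A tree node that is not safe lies in a pocket. Hence all nodes of $K$ are safe when step 4 begins.

The labels that occur form a laminar family. For a fixed gate $j$, this holds because components of $H-j$ only merge. If labels with different gates share a node, both gates are ancestors of that node, and (2) shows that the labels are nested. Thus $\mathcal A$ is called at most $2n$ times.

If an active pocket has $a(D)=\infty$, some edge leaves it by Lemma 1. So step 3 always reaches a next event, and it ends after at most $|E|+2n$ events. No load ever exceeds the cost of its edge.

### 4.3 Analyzing the Dual Solution

A *moat* is a gated set that was an active pocket at some time.

**Lemma 2** *The following statements hold.*

*(a) From the time a pocket $S$ is first active, every pocket whose gate lies in $S$ is paid.*

*(b) The moats form a laminar family.*

*(c) At termination, the label $D$ of every moat satisfies $Y(D)\le a(D)/\alpha$.*

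**Proof** (a) When $S$ becomes active, the pockets with gate in $S$ are properly contained in $S$ and hence paid. We proceed by induction over the later edge additions. A new label with gate $j'\in S$ can arise only if the added edge joins two pockets $S_1,S_2$ with gate $j'$. This edge leaves an active pocket $S''$, which we may assume to intersect $S_1$.

If $S''\subseteq S_1$, its gate is $j'$ or a descendant of $j'$ and so lies in $S$. Then $S''$ is paid by induction, a contradiction. If $S_1\subsetneq S''$, then $j'\in S''$ and thus $S_2\subseteq S''$. The edge then does not leave $S''$, again a contradiction.

(b) Let $(S',j')$ be active at the same time as $S$ or later. By (a), $j'\notin S$. So $S$ is connected in $H-j'$, and it is contained in $S'$ or disjoint from it.

(c) The inequality holds when the moat is active, and $D$ is marked if equality is reached while it is the label of a current pocket. Once $D$ is paid or no longer current, $Y(D)$ does not grow. Indeed, pockets with gate in $D$ are paid by (a), and for the gate of $D$ itself the components only merge. ∎

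**Lemma 3** *At termination, $\sum_S\mu_S\le z^*$.*

**Proof** Let $S_1,\dots,S_t$ be the inclusion-maximal closed moats, with gates $j_i$ and labels $D_i$. They are disjoint by Lemma 2(b). By Lemmas 1 and 2(c),

$$\sum_{S\subseteq S_i}\mu_S\le Y(D_i)\le \frac{a(D_i)}{\alpha}\le z(j_i,D_i\cap C_2)\le c(E^*_{S_i})+p^*(S_i). \tag{3}$$

All edges of $E^*_{S_i}$ have both ends in $S_i\cup\{j_i\}$. By (2), a moat disjoint from $S_i$ does not contain $j_i$, so it contains no end of these edges. In particular, the sets $E^*_{S_i}$ are pairwise disjoint.

Now let $(S,j)$ be a moat contained in no $S_i$. It is not closed, so some edge of $E^*$ leaves it. This edge belongs to no $E^*_{S_i}$. For $S_i$ disjoint from $S$ we have just seen this, and for $S_i\subseteq S$ it follows from $S_i\cup\{j_i\}\subseteq S\cup\{j\}$.

The total dual value of these remaining moats is therefore at most the total load of $E^*\setminus\bigcup_iE^*_{S_i}$, and hence at most its cost. Adding the inequalities (3) proves the lemma. ∎

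### 4.4 Analyzing the Backbone

**Lemma 4** *The remaining edges satisfy $c(R)\le2\sum_S\mu_S$.*

**Proof** Each edge of $R$ has cost equal to its load. Fix a moment of step 3, with current edge set $H$ and $m$ active pockets, and let $R'=R\setminus H$. No edge of $H$ leaves a current pocket. It thus suffices to show that there are at most $2m$ pairs $(e,S)$ in which $e\in R'$ leaves the active pocket $S$. The lemma then follows by integrating over time. We may assume $R'\neq\emptyset$.

*Violated sets.* Call a gated set $(W,j)$ *violated* if it contains a node of $K$ and no edge of $H$ leaves it. The component of that node in $H-j$ is a pocket inside $W$, and it is unpaid by the definition of $K$. This has two consequences:

- (i) Every violated set contains an active pocket.
- (ii) By Lemma 2(a), the gate of a violated set lies in no active pocket. Hence each active pocket is contained in the violated set or disjoint from it.

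Since $K$ is safe in $H\cup R'$, every violated set is left by an edge of $R'$. When step 4 examined an edge $e\in R'$, all of $H\cup R'$ was present and $e$ was kept. So some violated set is left by $e$ and by no other edge of $R'$. We call it a *witness* for $e$, and choose a witness $(W_e,j_e)$ with as few nodes as possible.

*The chosen witnesses are laminar.* Suppose that $W_e$ and $W_f$ intersect and neither contains the other.

If $W_e\cap W_f$ contains a node of $K$, both gates are ancestors of this node. Say $j_e$ equals $j_f$ or is an ancestor of it. Then $j_e\notin W_f$ and $j_f\in W_e\cup\{j_e\}$, and we form the pairs

$$(W_e\cap W_f,\ j_f)\quad\text{and}\quad(W_e\cup W_f,\ j_e).$$

Otherwise (2) gives $j_e\notin W_f$ and $j_f\notin W_e$, and we form

$$(W_e\setminus W_f,\ j_e)\quad\text{and}\quad(W_f\setminus W_e,\ j_f).$$

In both cases, an edge leaving one new pair leaves at least one old pair, and an edge leaving both new pairs leaves both old ones. Each new pair contains a node of $K$, so both are violated. Each is therefore left by an edge of $R'$. Only $e$ and $f$ can do so, and each of them leaves at most one new pair.

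The new pairs are thus witnesses for $e$ and $f$ in some order. In the first case the intersection is smaller than both old witnesses. In the second case the total size has decreased. Either contradicts our choice.

*Counting.* Order the witnesses and the set $V$ by inclusion. This gives a rooted tree, in which we associate $e\in R'$ with the edge from $W_e$ to its parent. For each active pocket, color the smallest member containing it. At most $m$ members are colored, and by (i) they include all minimal witnesses.

Let $e=(u,v)\in R'$ leave an active pocket $S$ with $u\in S$. We distinguish two cases.

- Suppose $u\in W_e$. Then $S\subseteq W_e$ by (ii). A witness $W_f\subsetneq W_e$ containing $u$ would be left by $e$, since $v$ lies outside $W_e\cup\{j_e\}\supseteq W_f\cup\{j_f\}$. Hence $W_e$ is colored.
- Suppose $v\in W_e$, and let $P$ be the parent of $W_e$. If $P\ne V$, then $e$ does not leave $P$, and $u$ is not its gate by (ii). So $u\in P$ and $S\subseteq P$. A witness $W_f\subsetneq P$ containing $u$ would be disjoint from $W_e$, and (2) would give $j_f\notin W_e$. It would then be left by $e$. Hence $P$ is colored.

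Active pockets are disjoint, so the number of pairs $(e,S)$ is at most the sum of the degrees of the colored members. In a tree, the values $\deg-2$ sum to $-2$. An uncolored member other than $V$ has degree at least two, and $V$ has degree at least one. The colored degrees therefore sum to at most $2m-1$. ∎

**Theorem 5** *Suppose that $\mathcal A$ has ratio $\alpha$ with slack $\varepsilon\ge0$ for BLP on $G$, for every root and every subset of $C_2$. Then $b_{\max}$-SNDP on $G$ can be solved with ratio $\alpha+4$ and slack $\varepsilon$, using at most $2n$ calls to $\mathcal A$ and polynomial additional time.*

**Proof** The tree $T$ connects its type-1 customers, and all customers in $K$ are protected in $T\cup R$. Every other type-2 customer of $T$ lies in a maximal paid label $D$. The gate of $D$ belongs to $K$, since a paid label containing it would properly contain $D$. The gate is therefore protected or stands for $r$. So every customer served by the solution of $\mathcal A$ for $D$ is connected with slack $\varepsilon$.

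The maximal paid labels are disjoint. Their solutions, including lost prizes, have total value

$$\sum_D a(D)\le\alpha\sum_DY(D)\le\alpha\sum_S\mu_S.$$

By (1) and Lemmas 3 and 4, the returned solution has value at most $2z^*+2z^*+\alpha z^*$. ∎

### 4.5 Consequences

**Corollary 6** *Let lengths and bounds be integers given in unary. A polynomial-time algorithm with nondecreasing ratio $\alpha(m)$ for DST with $m$ terminals yields ratio $\alpha(|C_2|)+4$ for $b_{\max}$-SNDP without slack. Conversely, ratio $\rho(|C_2|)$ for the OPT variant with unit lengths and no slack yields ratio $\rho(m)$ for DST.*

**Proof** Both directions use the standard layered graphs. For BLP, take nodes $(v,h)$ with $0\le h\le\max_kb(k)$ and root $(j,0)$. Each orientation $(u,v)$ of an edge $e$ gives arcs of cost $c_e$ from $(u,h)$ to $(v,h+l_e)$. Each $k\in X$ gets a terminal, with free arcs from all $(k,h)$ with $h\le b(k)$ and, if $p_k$ is finite, an arc of cost $p_k$ from the root. A shortest path tree of an optimal BLP solution lifts at no greater value, and every arborescence projects at no greater value. Theorem 5 now applies.

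Conversely, consider a DST instance with $\nu$ nodes and root $s$. Take nodes $j=(s,0)$ and $(v,i)$ for $1\le i\le\nu$. Join $(u,i-1)$ and $(v,i)$ at the cost of the arc $(u,v)$ if it exists, and at cost zero if $u=v$. Keep the component of $j$ and attach a free ring at $j$. Each terminal $t$ becomes a type-2 customer $(t,\nu)$ with bound $\nu$. A feasible branch line must advance one layer per edge, so solutions translate in both directions without increasing the cost. ∎

For unary lengths, ratio $O(|C_2|^\gamma)$ is thus attainable for every fixed $\gamma>0$ by [3], and the hardness result of [2] carries over. Since Theorem 5 calls $\mathcal A$ only on $G$, the result of [10] quoted in Section 3 gives the following.

**Corollary 7** *Consider the OPT variant on planar graphs with a common bound $b_{\max}$ and polynomially bounded integer costs and lengths. For every fixed $\varepsilon>0$, it can be solved in polynomial time with ratio $O(\log^{1+\varepsilon}n)$ and slack $\varepsilon$.*

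## 5 Nearly Proportional Costs

The cost of a cable route is typically its length times a rate that depends on the ground. In this section we assume, after scaling, that

$$l_e\le c_e\le\Lambda\, l_e\qquad\forall e\in E. \tag{4}$$

We fix rational numbers $\Lambda\ge1$ and $0<\varepsilon<1$, and set $\kappa=\Lambda/\varepsilon$ and $\delta=\varepsilon/3$.

By Theorem 5 it suffices to treat a BLP instance $(j,X)$ with finite optimum $z$. As in (1), we compute a tree $T$ containing $j$ with

$$c(T)+\sum_{k\in X\setminus V(T)}p_k\le2z, \tag{5}$$

and let $X_T=X\cap V(T)$.

### 5.1 Selecting Leaders and Paths

The first lemma is a net construction of the kind used in [12, 13]. The second is the usual rounding of lengths, see [9].

**Lemma 8** *For every $Z\subseteq X_T$ one can compute a set $N\subseteq Z$ of leaders with $\Lambda\sum_{k\in N}b(k)\le6\kappa\, c(T)$, such that each $k\in Z$ is within tree distance $\delta b(k)$ of $j$ or of a leader $k'$ with $b(k')\le b(k)$.*

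**Proof** Scan $Z$ by nondecreasing bound. Make $k$ a leader if its tree distance to $j$ and to all earlier leaders exceeds $\delta b(k)$. In the end, each leader $k$ has distance more than $\delta b(k)$ from $j$ and from all other leaders. List the leaders in the order of a walk around $T$ starting at $j$. Summing consecutive distances gives $\delta\sum_{k\in N}b(k)\le2l(T)\le2c(T)$. ∎

**Lemma 9** *One can compute in polynomial time a family $\mathcal Q$ of paths such that, for every path $P$ of $G$, some path in $\mathcal Q$ has the same ends, cost at most $c(P)$, and length at most $(1+\delta)l(P)$.*

**Proof** For each power of two $h$ between $\min_el_e$ and $2l(E)$, round all lengths up to multiples of $\delta h/(2n)$. For each pair of nodes and each such multiple $t\le2h$, compute a cheapest path of rounded length at most $t$ by dynamic programming. If $h/2<l(P)\le h$, rounding lengthens $P$ by at most $\delta l(P)$. ∎

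### 5.2 The Bundle Formulation

Choose a rational $L$ with $\ln(20\kappa)\le L\le\ln\kappa+3$, and let $M=L+1$ and $q=\lceil12\kappa M\rceil$. A *bundle* is a union of at most $2q$ paths of $\mathcal Q$, possibly none. A bundle $F$ *serves* $k\in X_T$ if $d_{T\cup F}(j,k)\le(1+2\delta)b(k)$.

For fixed $\kappa$ there are polynomially many bundles, so we can solve the following linear program. In the OPT variant, all $y_k$ are fixed to one.

$$\text{(Bun)}\qquad\min\ \sum_Fc(F)f_F+\sum_{k\in X_T}p_k(1-y_k) \tag{6}$$

$$\text{s.t.}\quad\sum_{F\text{ serves }k}f_F\ge y_k\qquad\forall k\in X_T \tag{7}$$

$$f\ge0,\qquad0\le y\le1 \tag{8}$$

The next proof adapts the tour partitioning of Haimovich and Rinnooy Kan [8].

**Lemma 10** *The optimal value of* (Bun) *is at most $z+6\kappa\, c(T)/q$.*

**Proof** We may take an optimal BLP solution $F^*$ to be a tree containing $j$. Let $Z$ be the set of customers in $X_T$ that it reaches within their bounds. List the leaders of $Z$ as $k_1,k_2,\dots$ in depth-first order of $F^*$.

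For a shift $s\in\{0,\dots,q-1\}$, split the list into groups by starting a new group at each $k_i$ with $i\equiv s\pmod q$. The *tree of a group* is the union of the paths in $F^*$ from $j$ to its members.

The leaders whose paths use a given edge are consecutive in the list. So every group using this edge, except the first, begins with such a leader. By (4), the trees of all groups together cost at most

$$c(F^*)+\Lambda\sum_{i\equiv s}b(k_i).$$

By Lemma 8, the second term is at most $6\kappa\, c(T)/q$ for some shift $s$.

Cutting the tree of a group at its members and branching nodes yields at most $2q$ paths. Replace them according to Lemma 9. This gives a bundle of no greater cost that reaches each member $k'$ within $(1+\delta)b(k')$. By Lemma 8, each $k\in Z$ is served by one of these bundles or by the empty bundle. Set $f_F=1$ for all of them, and set $y_k=1$ exactly for $k\in Z$. ∎

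**Theorem 11** *Under (4), for fixed $\Lambda$ and $\varepsilon$, BLP can be solved in deterministic polynomial time with ratio $\ln\kappa+8$ and slack $\varepsilon$. The same holds for $b_{\max}$-SNDP with ratio $\ln\kappa+12$.*

**Proof** Solve (Bun), let $Z=\{k\in X_T\mid y_k\ge1-1/M\}$, and compute the leaders of $Z$. Select each bundle $F$ independently with probability $\min\{1,Mf_F\}$. For each leader served by no selected bundle, add a shortest path from $j$ in $G$. Return these paths, the selected bundles, and $T$.

By (7), every leader $k'$ is served by some bundle, so its shortest path has length at most $(1+2\delta)b(k')$. Each leader is thus reached within this distance, and each $k\in Z$ within $(1+3\delta)b(k)=(1+\varepsilon)b(k)$.

A customer $k\in X_T\setminus Z$ satisfies $p_k\le Mp_k(1-y_k)$. By Lemma 10, these prizes and the selected bundles have expected total at most $Mz+c(T)/2$.

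A leader $k'$ needs its own path with probability at most $e^{-M(1-1/M)}=e^{-L}$, and this path costs at most $\frac53\Lambda b(k')$. By Lemma 8, these paths have expected cost at most $10\kappa e^{-L}c(T)\le c(T)/2$.

Together with (5), the expected value of the solution is at most

$$Mz+2c(T)+\sum_{k\in X\setminus X_T}p_k\le(M+4)z\le(\ln\kappa+8)z.$$

The conditional expectation of the summed bundle and path costs is easy to compute after any partial selection. The method of conditional expectations therefore makes the algorithm deterministic. The second statement follows from Theorem 5. ∎

For trees alone, take $c=l$, bounds $b(k)=(1+\eta)d_E(j,k)$ with $0<\eta\le1$, and $\varepsilon=\eta/2$. For fixed $\eta$, Theorem 11 then gives a Steiner tree of root stretch at most $1+2\eta$ whose cost is within $\ln(1/\eta)+9$ of the best tree of root stretch $1+\eta$. This extends the bicriteria guarantees of [13] to general graphs, at a much higher running time.

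### 5.3 A Lower Bound

Trevisan [17] proved that, for all sufficiently large $B$, set cover with sets of size at most $B$ is $\mathcal{NP}$-hard to approximate within $\ln B-O(\ln\ln B)$.

**Theorem 12** *For fixed $\Lambda$ and $\varepsilon$ with $\kappa$ sufficiently large, every polynomial-time algorithm with slack $\varepsilon$ for $b_{\max}$-SNDP under (4) has ratio at least $\ln\kappa-O(\ln\ln\kappa)$, unless $\mathcal P=\mathcal{NP}$. This holds even for the OPT variant with a common bound.*

**Proof** Take a set cover instance with sets of size at most $B=\lfloor\kappa/\ln\kappa\rfloor$ and optimum $\tau$. Join a node $j$ to one node per set, by edges of length $1/\varepsilon$ and cost $\kappa$. Join each set to its elements by edges of length and cost one. The elements are type-2 customers with bound $b=1/\varepsilon+1$. Attach a ring at $j$ whose edges have length and cost two.

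There are at most $B\tau$ elements, so $z^*\le6+(\kappa+B)\tau$. Since $\varepsilon b<2$, every branch line allowed with slack $\varepsilon$ runs from $j$ through one set to its element. A solution of cost $w$ therefore yields a cover of size at most $w/\kappa$.

Ratio $\rho$ thus gives ratio $\rho\,(1+(B+6)/\kappa)=\rho\,(1+O(1/\ln\kappa))$ for set cover, and the claim follows from [17]. ∎

## 6 Polyhedral Comparison

We finally show that the lower bounds used in [14] cannot certify a ratio close to that of Theorem 11.

For the OPT variant with only type-2 customers, the relaxation of the directed connection formulation (dCol) is as follows. Each customer distributes one unit over its directed connections, each consisting of a directed cycle through $r$ and a feasible branch line directed towards the customer. Each arc variable is at least the weight that any single customer puts on the arc. Opposite arc variables sum to at most one, and the total arc cost is minimized. This relaxation dominates that of the undirected formulation (Col) [14, Theorem 7].

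We adapt an instance of Zosin and Khuller [21].

**Theorem 13** *Let $\varepsilon\le1/4$ and $\kappa>6$. There is an instance satisfying (4) in which every solution, even with slack $\varepsilon$, costs $\Omega(\sqrt\kappa)$ times the values of the relaxations of* (dCol) *and* (Col)*.*

**Proof** Let $m\ge2$ be the largest integer with $m^2+m<\kappa$, and take $m^2$ type-2 customers. Create a node $j$, a node $A$ for every set of $m$ customers, and two nodes $B,B'$ for every set $B$ of $m+1$ customers. The edges are:

- $(j,A)$ of cost $m^2$;
- $(A,B)$ of cost one, whenever $A\subset B$;
- $(B,B')$ of cost $m$;
- $(B',k)$ of cost one, whenever $k\in B$.

Set $l_e=\max\{1,c_e/\Lambda\}$, and let the common bound $b$ be the length of a path $j,A,B,B',k$. Attach a ring at $j$ whose edges have length and cost two. We have $\varepsilon b\le4\varepsilon+(m^2+m)/\kappa<2$. Any other branch line has length at least $b+2$ and is thus infeasible even with slack.

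Each customer $k$ has $s=\binom{m^2-1}{m}$ edge-disjoint branch lines with $k\notin A$ and $B=A\cup\{k\}$. Orient the ring and give its arcs value one. Give value $1/s$ to all other edges, directed away from $j$. This is feasible for the relaxation of (dCol). The four edge classes contribute at most $2m^2$, $m^2$, $m^2$, and $m^2$, so its value is at most $5m^2+6$.

Now suppose the branch lines of an integral solution use $g$ sets $A$ and $h$ sets $B$. Every customer lies in a used set $B$, and every used $B$ consists of a used $A$ and one further customer. Hence $m^2\le gm+h$, and the solution costs at least $gm^2+hm\ge m^3$. The gap is at least $m/7$. ∎

## 7 Conclusions and Future Work

We have shown that choosing and building the backbone in $b_{\max}$-SNDP adds at most four to the approximation ratio of the branch line problem. With unary lengths and strict bounds, this ties the problem to DST. With nearly proportional costs and fixed slack, it determines the best polynomial-time ratio as $(1+o(1))\ln(\Lambda/\varepsilon)$ for growing $\Lambda/\varepsilon$, assuming $\mathcal P\ne\mathcal{NP}$.

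Several questions remain. We do not know the best constant in Theorem 5. The exponent in the running time of Theorem 11 is $O(\kappa\log(2\kappa))$, and generating bundles by a pricing algorithm might make it independent of $\kappa$. Finally, we have not tested the reduction computationally. With an exact solver for BLP it gives a 5-approximation together with the lower bound of Lemma 3, and both might be useful within branch-and-price.

## References

[1] P. Bachhiesl, M. Prossegger, G. Paulus, J. Werner, and H. Stögner. Simulation and optimization of the implementation costs for the last mile of fibre optic networks. *Networks and Spatial Economics*, 3(4):467–482, 2003.

[2] A. Belgi and Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.

[3] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1):73–91, 1999.

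[4] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[5] L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.

[6] L. Guo, N. Zou, and Y. Li. Approximating the shallow-light Steiner tree problem when cost and delay are linearly dependent. In *Proceedings of PAAP*, 2014.

[7] A. Gupta, R. Krishnaswamy, and R. Ravi. Tree embeddings for two-edge-connected network design. In *Proceedings of SODA*, 2010.

[8] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

[9] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

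[10] D. E. Hershkowitz and R. Z. Huang. Planar length-constrained minimum spanning trees. arXiv preprint, 2025.

[11] R. Khandekar, G. Kortsarz, and Z. Nutov. Approximating fault-tolerant group-Steiner problems. *Theoretical Computer Science*, 416:55–64, 2012.

[12] S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14(4):305–321, 1995.

[13] H. Le, S. Solomon, C. Than, C. D. Tóth, and T. Zhang. Approximating Euclidean shallow-light trees. In *Proceedings of SoCG*, 2026. arXiv:2512.10797.

[14] M. Leitner, G. R. Raidl, and U. Pferschy. Branch-and-price for a survivable network design problem. Technical Report TR-186-1-10-02, Technische Universität Wien, 2010.

[15] Z. Nutov. 2-node-connectivity network design. arXiv:2002.04048, 2020.

[16] R. Ravi and D. P. Williamson. An approximation algorithm for minimum-cost vertex-connectivity problems. *Algorithmica*, 18(1):21–43, 1997. Erratum in 34(1):98–107, 2002.

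[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, pages 453–461, 2001.

[18] D. Wagner, U. Pferschy, P. Mutzel, G. R. Raidl, and P. Bachhiesl. A directed cut model for the design of the last mile in real-world fiber optic networks. In *Proceedings of the International Network Optimization Conference*, 2007.

[19] D. Wagner, G. R. Raidl, U. Pferschy, P. Mutzel, and P. Bachhiesl. A multi-commodity flow approach for the design of the last mile in real-world fiber optic networks. In *Operations Research Proceedings 2006*, pages 197–202. Springer, 2007.

[20] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15(3):435–454, 1995.

[21] L. Zosin and S. Khuller. On directed Steiner trees. In *Proceedings of SODA*, pages 59–63, 2002.
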